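# Counting the Interventions a Graph Neural Network Can Represent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zečević, Dhami, Veličković and Kersting model an intervention by running one graph auto-encoder, the iVGAE, on the mutilated causal graph. Their expressivity theorem is partial: the model reproduces some interventional distributions of a structural causal model (SCM). We ask how many. With $n$ non-root variables there are $2^n$ mutilations. For their one-layer decoder, the best possible guarantee is exactly the number of independent sets of the graph on these variables. For $L\ge2$ layers the worst case over graphs is $2^{n^{1-\Theta(1/L)}}$, with exact exponents $1/2$ for two layers and $2/3$ for three. If latents are independent and messages only follow causal edges, as in existing implementations, the worst case drops to $2^{\Theta(\log^2 n)}$ for two layers and $2^{2^{\Theta(\sqrt{\log n})}}$ for three. These limits hold for unbounded width and persist under constant error in total variation.

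## 1 Introduction

A causal model is useful because one object describes many experiments. Neural-causal models aim to keep this property while remaining trainable. The neural causal models of Xia et al. (2021) keep it by imitating each structural equation. Zečević et al. (2021) propose a more compact design. A single graph neural network (GNN) decodes latent variables, and an intervention deletes the messages that a node receives from its parents.

Their Theorem 3 states that every SCM has a *partially* $\mathcal L_2$-consistent iVGAE, meaning that the two agree on a nonempty set of interventional distributions. The size of this set is left open. Their appendix suggests that data and model capacity are the only restrictions, and asks experimentally how the fit scales with the number of interventions. We determine how large the set can be when data and capacity are unlimited.

A receptive-field argument does not settle the question. A node that cannot see a distant intervention may infer it from nearby ones, if the represented interventions are suitably correlated. Such inference turns out to be essential to the answer.

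We make four contributions. (1) We characterize the families of interventions that one decoder can represent, as codes on the causal graph. (2) We compute the largest such family exactly for one layer on every graph, and for every depth on a chain. (3) We construct graphs on which all such families are small, and give general constructions that match them up to a factor of two in depth. (4) We show that the implemented architecture is much weaker. The worst-case numbers of represented interventions are as follows, where $\tilde\Theta$ hides powers of $\log n$.

| Layers | Any prior, two-way messages | Independent latents, forward messages |
|---|---|---|
| $1$ | $n+1$ | $n+1$ |
| $2$ | $2^{\tilde\Theta(n^{1/2})}$ | $2^{\Theta(\log^2 n)}$ |
| $3$ | $2^{\tilde\Theta(n^{2/3})}$ | $2^{2^{\Theta(\sqrt{\log n})}}$ |
| fixed $L\ge4$ | $2^{n^{1-\Theta(1/L)}}$ | not determined |

## 2 Background and Related Work

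We first fix the model and then review the closest results.

**Notation.** $G$ is a directed acyclic graph (DAG) with parent sets $\mathrm{pa}(i)$ and child sets $\mathrm{ch}(i)$. Its non-root vertices form the set $N$, with $n=|N|\ge2$, and $H=G[N]$. Adjacency and independence ignore directions. Every DAG $H$ arises in this way: let $H^+$ be $H$ with a private root $\rho_i\to i$ added for each vertex $i$. We write $\log$ for the base-two logarithm.

**Causal Inference.** A Markovian SCM on $G$ has equations $V_i=f_i(V_{\mathrm{pa}(i)},U_i)$ with independent noises. Values and noises are encoded as real vectors. Each $i\in N$ has a fixed replacement law $\nu_i$, such as a point mass or a fair coin.

A *regime* is a set $S\subseteq N$ of *free* variables. Each $i\in N\setminus S$ is intervened on and takes an independent value $\tilde U_i\sim\nu_i$. The resulting distribution is $p_S$, so $p_N$ is observational. Regimes correspond bijectively to mutilated graphs. We leave roots alone because intervening on them does not change the graph, as Zečević et al. note. For $i\in S$, let

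$$A(i,S)=\{j\in S:\ H[S]\text{ contains a directed path from }j\text{ to }i\},$$

which includes $i$.

**Interventional Decoders.** Let $M_i(S)=\mathrm{ch}(i)\cup\mathrm{pa}(i)$ for $i\in S$, and $M_i(S)=\mathrm{ch}(i)$ otherwise. A *decoder of depth $L$* draws latents $Z=(Z_i)$ from a prior that does not depend on $S$, and computes

$$h_i^0=(i,Z_i),\qquad h_i^t=\phi_t\Big(h_i^{t-1},\bigoplus_{j\in M_i(S)}\psi_t(h_i^{t-1},h_j^{t-1})\Big),\qquad X_i=o(h_i^L).$$

The prior, the dimensions, the aggregator and the measurable maps are arbitrary. Output noise is included in $Z_i$. The decoder *matches* $S$ if $X\sim p_S$ in regime $S$. The decoder in Definition 5 of Zečević et al. has depth one.

In a *forward decoder*, the $Z_i$ are independent and children are removed from $M_i(S)$. Their experiments, with a directed adjacency matrix, Gaussian latents and two layers, correspond to this class.

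**Depth of Causal GNNs.** Loukas (2020) derives limits of GNNs from locality in distributed computing. The closest causal result is that of Sánchez-Martín et al. (2022, Proposition 2). Their model VACA needs as many layers as the longest directed path in order to capture all causal paths. This does not bound how many distributions a shallower model can match.

VACA draws the latent of an intervened node from a different law. One extra layer simulates this: each node first learns whether it is free and then selects one of two private latents. Our upper bounds therefore apply to such models with $L+1$ in place of $L$.

**Codes and Decompositions.** In guessing games (Riis, 2007) and storage codes (Mazumdar, 2015), each vertex recovers its own symbol from its neighbors. In our codes a vertex must recover all its ancestors, and the codeword itself determines which messages arrive.

Our proofs use ball carving (Awerbuch, 1985; Linial and Saks, 1993). They also adapt the divide-and-conquer bounds for two-step shortcuts of Alon and Schieber (1987), and a halving argument for monotone paths in the style of Pach and Tomon (2019).

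## 3 The iVGAE-Code Connection

We begin by making partial consistency quantitative.

**Definition 1 (Consistency Number.)** Let $\mu_L(G)$ be the largest integer such that, for every SCM on $G$ and all replacement laws, some decoder of depth $L$ matches that many regimes. Define $\lambda_L(G)$ in the same way for forward decoders. Let $\mu_L(n)$ and $\lambda_L(n)$ be the minima over DAGs with $n$ non-root vertices.

A node learns whether it is free in the first layer. This information can then travel $L-1$ further steps.

**Definition 2 (Views and Decodable Families.)** Let $B_t(i,S)$ be the set of endpoints of walks $i=v_0,\dots,v_s$ with $s\le t$ and $v_{u+1}\in M_{v_u}(S)$ for all $u<s$. The *view* of $i$ in $S$ is the pair

$$\big(B_{L-1}(i,S),\ S\cap B_{L-1}(i,S)\big).$$

A family $\mathcal F$ of regimes is *$L$-decodable* if $A(i,S)=A(i,T)$ whenever $S,T\in\mathcal F$ and $i\in S\cap T$ has the same view in both.

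All our upper bounds on consistency numbers hold for each of the following two kinds of SCM. The first shows that they are typical, and the second that they are robust.

**Definition 3 (Test SCMs.)**

- A *generic binary SCM* has binary variables, fair-coin replacement laws, and conditional probability tables outside the Lebesgue null set specified in Lemma 2.
- The *provenance SCM* has set-valued variables. A root $\rho$ equals $\{\rho\}$ or $\emptyset$ with equal probability. For $i\in N$, let $V_i=\{i\}\cup\bigcup_{j\in\mathrm{pa}(i)}V_j$, and let $\nu_i$ be the point mass at $\emptyset$. For this SCM, the upper bounds hold even if matching only requires total variation distance below $1/4$.

**Theorem 1 (Decoder-Code Conversion.)** *For every SCM on $G$ and every $L$-decodable family, one decoder of depth $L$ matches the whole family exactly. Conversely, the regimes of a test SCM matched by any decoder of depth $L$, forward or not, form an $L$-decodable family. Hence $\mu_L(G)$ is the maximum size of an $L$-decodable family, and $\lambda_L(G)\le\mu_L(G)$.*

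*Proof.* We use Lemmas 1 and 2 from Appendix A.1. Give every node the same latent $(U,\tilde U)$, and let it collect its view. A root evaluates its own equation, and an intervened node $i$ outputs $\tilde U_i$. A free node $i$ recovers $A(i,S)$ from its view. Every parent of this set that lies outside it is a root or is intervened on. The node can therefore evaluate the equations on $A(i,S)$ in topological order. All nodes use the same noise, so $X\sim p_S$.

Conversely, if $i$ has the same view in $S$ and $T$, then $X_i$ has the same law in both regimes. If both are matched, Lemma 2(a) gives $A(i,S)=A(i,T)$. ∎

Decodable families may contain long causal paths. On a chain, for example, the initial segments form a $1$-decodable family. In the worst case, forward decoders lose this freedom.

**Definition 4 (Short Regimes.)** A regime $S$ is *$r$-short* if, for all $i\in S$ and $j\in A(i,S)$, there is a directed path from $j$ to $i$ in $H[S]$ of length at most $r$. Let $s_r(H)$ be the number of $r$-short regimes.

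**Proposition 1 (Forward Conversion.)** *For every SCM on $G$, one forward decoder of depth $L$ matches all $(L-1)$-short regimes. For a test SCM on $H^+$, no forward decoder of depth $L$ matches any other regime. Hence $\lambda_L(n)=\min_H s_{L-1}(H)$, where $H$ ranges over DAGs on $n$ vertices.*

The proofs of this and all later statements are in the appendix.

## 4 Limits of GNN-based Causal Inference

For the original one-layer model, the consistency number is a classical graph invariant.

**Theorem 2 (One Layer.)** *For every $G$, both $\mu_1(G)$ and $\lambda_1(G)$ equal the number of independent sets of $H$, including the empty set. In particular, $\mu_1(n)=\lambda_1(n)=n+1$.*

Requiring the observational distribution to be among those matched is a further restriction.

**Corollary 1 (Observation Excludes Effects.)** *Suppose a one-layer decoder matches the observational distribution of a test SCM. Then in every regime it matches, no intervened variable has a free child.*

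Neural identifiability in Zečević et al. (Definition 6) requires one model to agree with both $p(V)$ and a causal effect. The proof of Corollary 1 shows that this fails for the effect of any non-root variable on its child, although that effect is identifiable. Thus their Theorem 4 does not hold for the distributions generated by one-layer decoders.

On a chain, the count is exact at every depth.

**Proposition 2 (Chains.)** *For the chain $\rho\to1\to\dots\to n$, both $\mu_L$ and $\lambda_L$ equal the number of binary strings of length $n$ without $L+1$ consecutive ones. Matching a constant fraction of the regimes therefore requires $L\ge(1-o(1))\log n$.*

Chains still allow exponentially many regimes. Our main theorem shows that no fixed depth achieves this on all graphs, and locates the best guarantee.

**Theorem 3 (Depth-Consistency Trade-off.)** *There is an absolute constant $C$ such that for all $n,L\ge2$, with $a=\lceil L/2\rceil$,*

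$$\frac{n^{1-1/(a+1)}}{100\,a^2\ln n}\ \le\ \log\mu_L(n)\ \le\ C\,n^{1-1/L}\log^3 n .$$

*In particular, $\log\mu_2(n)=\tilde\Theta(n^{1/2})$ and $\log\mu_3(n)=\tilde\Theta(n^{2/3})$.*

The upper bound is a compression argument. In a random DAG of degree about $n^{1/L}$, every large regime has a node whose ancestors include almost all of the regime. The view of that one node then nearly determines the regime.

The lower bound rests on a dichotomy. Either the graph contains well-separated clusters of large total size, or it contains a subgraph in which every node hears many others. In the second case, we intervene according to the words of an erasure code.

**Corollary 2 (Required Depth.)** *Fix $0<\delta\le1/2$. For all large $n$, the least depth that guarantees $2^{n^{1-\delta}}$ matched regimes for every SCM lies between $1/\delta$ and $2/\delta$.*

## 5 Forward Messages and Independent Latents

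By Proposition 1, the worst case for forward decoders is a Ramsey problem: how few short induced subgraphs can a DAG have?

**Theorem 4 (Forward Decoders.)** *As $n\to\infty$, $\log\lambda_2(n)=\Theta(\log^2 n)$. For all large $n$,*

$$\sqrt{\log n}-2\ \le\ \log\log\lambda_3(n)\ \le\ 27\sqrt{\log n}.$$

The examples satisfy more than these counts. In the first, every regime matched by two layers intervenes on all but $O(\log n)$ non-root variables. In the second, every regime matched by three layers intervenes on all but $2^{O(\sqrt{\log n})}$ of them. This holds even if the decoder is trained for that regime alone.

On the same SCMs, Theorem 3 supplies general decoders of the same depths that match $2^{\tilde\Omega(n^{1/2})}$ and $2^{\tilde\Omega(n^{2/3})}$ regimes. Correlated latents and backward messages together give no gain at depth one, but a very large gain at depths two and three.

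## 6 Illustration on Benchmarks

We evaluate the formulas for generic tables on two graphs used by Zečević et al.

**Earthquake.** The graph $H$ consists of Alarm and its two children. One layer can match $5$ of the $8$ regimes and no more. Two layers can match all of them.

**ASIA.** The graph $H$ has edges from *tub* and *lung* to *either*, from *either* to *xray* and *dysp*, and from *bronc* to *dysp*. It has $2$ independent sets containing *either* and $24$ avoiding it. One layer can therefore match $26$ of the $64$ regimes and no more, while three layers can match all of them.

Three layers are already necessary for the pair $p(V)$ and $p(V\mid do(\textit{tub}))$. With two layers, *xray* has the same view in both regimes. This concerns the law generated from the prior. The marginals plotted by Zečević et al. are estimates from a procedure that also runs the encoder.

## 7 Conclusions and Future Work

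The number of interventions an iVGAE can represent is limited by its depth and by the causal graph, whatever its capacity. We determined this limit exactly for the original model and found its worst-case growth for two and three layers.

For $L\ge4$, the exponents in Theorem 3 differ, leaving a factor of two in depth. For forward decoders with $L\ge4$, we only show $\lambda_3(n)\le\lambda_L(n)\le\mu_L(n)$. We do not know whether some fixed depth gives $\log\lambda_L(n)=n^{\Omega(1)}$. Our positive results concern representation and do not address training.

## Appendix A. Proofs

### A.1 Proofs for Theorem 1 and Proposition 1

The first lemma describes what a node can know.

**Lemma 1 (Locality.)**

*(a) In regime $S$, the output $X_i$ depends only on the latents in $B_L(i,S)$. If $T$ agrees with $S$ on $B_{L-1}(i,S)$, then $i$ has the same view in both regimes, and $X_i$ is the same function of $Z$.*

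*(b) With sum aggregation, $h_i^L$ can record the view of $i$ and all latents in $B_L(i,S)$.*

*Both statements hold for forward decoders with the balls defined by forward messages. These balls are smaller, so (a) also holds for forward decoders with the two-way balls.*

*Proof.* (a) Every $v\in B_{L-1}(i,S)$ has $M_v(S)=M_v(T)$, so the balls of radius at most $L$ coincide. We claim that for $v\in B_{L-t}(i,S)$, the state $h_v^t$ is the same function of the latents in $B_L(i,S)$ in both regimes. This is clear for $t=0$. For $t\ge1$ it follows by induction, since $\{v\}\cup M_v(S)\subseteq B_{L-t+1}(i,S)$. Take $t=L$.

(b) Give each state a slot for the latent of each vertex and a slot for its membership in $S$. Each slot has a counter, so that repeated copies in a sum can be divided out. Every node forwards all it knows. In the first layer, a non-root node learns whether it is free from whether a parent's message arrives. By induction, after layer $t$ node $i$ knows the memberships in $B_{t-1}(i,S)$ and the latents in $B_t(i,S)$. ∎

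**Lemma 2 (Separation.)** *The following hold for a test SCM.*

*(a) If $i\in S\cap T$ and $A(i,S)\ne A(i,T)$, then laws matching $p_S$ and $p_T$ cannot have the same marginal at $i$.*

*(b) If a root $\rho$ has a child in $A(i,S)$, then $X_\rho$ and $X_i$ are dependent under every law matching $p_S$.*

*Proof.* In the binary case, $p_S(V_i=1)$ is a polynomial in the table entries. It does not involve the table of any $j\in N\setminus A(i,S)$. It does depend on the table of each $j\in A(i,S)$. To see this, choose a directed path from $j$ to $i$ in $S$ and let each later vertex copy its predecessor. If $V_j=1$ with probability $\theta$ for all parent values, the polynomial equals $\theta$.

Different ancestor sets therefore give different polynomials. In (b), copying along a path from $\rho$ shows that $\mathrm{Cov}(V_\rho,V_i)$ is a nonzero polynomial. The exceptional null set is the union of the zero sets of these finitely many differences and covariances.

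In the provenance SCM, $V_i\cap N=A(i,S)$ almost surely. One marginal cannot give probability above $3/4$ to two disjoint events, which proves (a).

For (b), consider the indicators of $\rho\in X_\rho$ and $\rho\in X_i$. Under $p_S$ they are equal and fair. Under a law within distance less than $1/4$, the first has mean in $(1/4,3/4)$, and the two differ with probability below $1/4$. If they were independent, they would differ with probability above $1/4$. ∎

*Proof of Proposition 1.* Take $Z_j=(U_j,\tilde U_j)$ for $j\in N$ and $Z_\rho=U_\rho$ for roots. If $S$ is $(L-1)$-short and $i\in S$, the free vertices in the forward ball $B_{L-1}(i,S)$ are exactly $A(i,S)$. Their parents lie in $B_L(i,S)$. By Lemma 1(b), node $i$ has all the noise needed to evaluate $V_i$ as in Theorem 1.

Now let $G=H^+$, and suppose some $j\in A(i,S)$ has directed distance at least $L$ to $i$ in $H[S]$. Then $\rho_j$ is outside the forward ball $B_L(i,S)$, so $X_i$ does not depend on $Z_{\rho_j}$. The output $X_{\rho_j}$ depends on that latent alone. The two outputs are independent, and Lemma 2(b) shows that $S$ is not matched. ∎

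### A.2 Proofs for Theorem 2, Corollary 1 and Proposition 2

*Proof of Theorem 2.* The $0$-short regimes are the independent sets, so Proposition 1 gives the lower bound.

Let $\mathcal F$ be $1$-decodable. A free node $i$ always has the view $(\{i\},\{i\})$. Hence there are sets $A_i$ with $A(i,S)=A_i$ whenever $i\in S\in\mathcal F$. Map each $S\in\mathcal F$ to the set $I(S)$ of sinks of $H[S]$, which is independent. Every vertex of $S$ reaches a sink, so

$$S=\bigcup_{i\in I(S)}A_i .$$

The map is therefore injective. Finally, every $H$ has at least $n+1$ independent sets, with equality for the complete DAG. ∎

*Proof of Corollary 1.* Suppose $N$ and $T$ are matched and $i\in T$. The law of $X_i$ is the same in both regimes, so $A(i,T)=A(i,N)$ by Lemma 2(a). The latter set contains every non-root parent of $i$. Only the marginal at $i$ was used. ∎

*Proof of Proposition 2.* A regime is $(L-1)$-short exactly when each maximal run of consecutive free vertices has at most $L$ members. Proposition 1 gives the lower bound.

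For the upper bound, map $S$ to the short regime $S'$ obtained by keeping only the last $L$ members of each longer run. Suppose distinct members $S,T$ of an $L$-decodable family have $S'=T'$. Let $j$ be the largest vertex on which they differ, say $j\in S\setminus T$. Then $j\notin S'$, so $j+1,\dots,j+L\in S$.

The ball $B_{L-1}(j+L,S)$ contains only vertices larger than $j$. Thus $j+L$ has the same view in $S$ and $T$. But $j$ is its free ancestor only in $S$, a contradiction. The map is injective.

Considering disjoint blocks of $L+1$ positions bounds the fraction of short regimes by $(1-2^{-L-1})^{\lfloor n/(L+1)\rfloor}$. This gives the last assertion. ∎

### A.3 Proofs for Theorem 3 and Corollary 2

Fix a topological order of $H$. Call $H$ *$m$-joined* if there is an edge between any two disjoint sets of $m$ vertices. Let $H(n,p)$ be the DAG on $\{1,\dots,n\}$ that contains each edge $u\to v$, $u<v$, independently with probability $p$. For

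$$m=\lceil 3\ln n/p\rceil,\tag{1}$$

it fails to be $m$-joined with probability at most $n^{2m}e^{-pm^2}\le n^{-m}$.

**Lemma 3 (A Node with Almost All Ancestors.)** *Let $H$ be $m$-joined and put $q=(3\lceil\log m\rceil+1)m$. Let $X,Y\subseteq S$, where $|X|\ge m$ and all of $Y$ precedes all of $X$. Then some $i\in X$ satisfies $|Y\setminus A(i,S)|\le q$.*

*Proof.* We may assume $|X|=m$ and $|Y|>q$. Put $t=\lceil\log m\rceil$ and $Y_0=X$. Let $Y_1$ be the last $3m$ vertices of $Y$, let $Y_2$ be the preceding $3m$, and so on up to $Y_t$. For $X'\subseteq X$, write $A(X')=\bigcup_{i\in X'}A(i,S)$.

We construct $X_s\subseteq X$ with $|X_s|\le2^{t-s}$ and $|A(X_s)\cap Y_s|\ge m$, starting from $X_0=X$. Suppose $X_s$ is given and $s<t$. By joinedness, fewer than $m$ vertices of $Y_{s+1}$ have no neighbor in $A(X_s)\cap Y_s$. Edges point forward, so more than $2m$ vertices of $Y_{s+1}$ lie in $A(X_s)$. Split $X_s$ into two parts of size at most $2^{t-s-1}$. One part has at least $m$ ancestors in $Y_{s+1}$, and we take it as $X_{s+1}$.

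At the end, $X_t=\{i\}$. By joinedness again, all but fewer than $m$ of the vertices of $Y$ preceding $Y_t$ lie in $A(i,S)$. At most $3tm+m$ vertices of $Y$ are missed. ∎

*Proof of the upper bound in Theorem 3.* Let $d=n^{1/L}$. If $d<24\ln n$, the bound follows from $\log\mu_L(n)\le n$. Otherwise take $p=d/(2n)$ and $m$ as in (1). By Chernoff's inequality, a given vertex of $H(n,p)$ has degree above $d$ with probability at most $e^{-d/6}\le n^{-4}$. So there is an $m$-joined $H$ of maximum degree at most $d$. Here $q=O(n^{1-1/L}\log^2n)$.

Let $\mathcal F$ be $L$-decodable on $H^+$. Let $Q_i$ be the undirected ball of radius $L-1$ around $i$ in $H$, so $|Q_i|\le2d^{L-1}$. Private roots create no shortcuts, so $B_{L-1}(i,S)\cap N\subseteq Q_i$. By Lemma 1(a) and decodability, the pair $(i,S\cap Q_i)$ determines $A(i,S)$ for $i\in S\in\mathcal F$.

If $|S|\ge m$, apply Lemma 3 with $X$ the last $m$ vertices of $S$ and $Y$ the rest. This gives $i\in S$ with $|S\setminus A(i,S)|\le q+m$. The regime is then determined by the triple

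$$\big(i,\ S\cap Q_i,\ S\setminus A(i,S)\big).$$

Smaller regimes can be listed directly. Hence

$$|\mathcal F|\le(n+1)^{q+m}\big(1+n\,2^{2d^{L-1}}\big).$$

Since $d^{L-1}=n^{1-1/L}$, Theorem 1 gives the bound. ∎

*Proof of the lower bound in Theorem 3.* Fix any $G$. Put $D=n^{1/(a+1)}$ and $k=D^a=n/D$. Note that $2(a-1)\le L-1$ and $a\le L-1$. Proposition 1 gives $\mu_L(G)\ge n+1$, so we may assume $k\ge2$. Trees and balls in this proof are undirected.

**Step 1: clusters.** A *cluster* is the vertex set of a rooted tree in $H$ of height at most $a-1$. We claim that disjoint, pairwise nonadjacent clusters of total size $s$ give $\log\mu_L(G)\ge s/a$.

Call a tree vertex a leaf if it has no child in its tree. Root-to-leaf paths cover the trees, so there are at least $s/a$ leaves. Consider the regimes consisting of all non-leaf tree vertices and any subset of the leaves.

A free node is joined to each vertex of its cluster by a tree path of length at most $2(a-1)$. The inner vertices of this path are free. Its view therefore covers the cluster. All its free ancestors lie in that cluster, so the family is $L$-decodable.

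**Step 2: carving.** Start with $W=N$, and write $R_j(v)$ for the ball of radius $j$ in the current graph $H[W]$. While there are $v\in W$ and $0\le j\le a-1$ with $|R_{j+1}(v)|\le D|R_j(v)|$, keep $R_j(v)$ as a cluster and delete $R_{j+1}(v)$ from $W$.

The clusters kept are disjoint and pairwise nonadjacent. If $W$ becomes empty, their total size is at least $n/D=k$, and Step 1 finishes the proof. Otherwise every remaining $v$ has $|R_a(v)|>D^a=k$. Fix a breadth-first spanning tree $T_v$ of this ball.

**Step 3: relays.** Put $b=k/(100a\ln n)$. If some cluster has at least $b$ vertices, Step 1 gives the required bound. Assume none does. The branches of $T_v$, meaning the subtrees rooted at the tree children of $v$, are clusters. Each therefore has fewer than $b$ vertices.

Place each vertex of $W$ in a set $Y$ independently with probability $1/a$. Let $Y_v$ consist of the vertices $u\ne v$ of $T_v$ that lie in $Y$ and whose tree path from $v$ has no inner vertex in $Y$. Each $u\neq v$ in $T_v$ qualifies with probability at least $a^{-1}(1-1/a)^{a-1}\ge1/(3a)$, where $0^0=1$. Thus $\mathbb E|Y_v|\ge k/(6a)$.

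The branches contribute independent amounts in $[0,b]$. Chernoff's inequality gives

$$\Pr\big[|Y_v|<k/(12a)\big]\le e^{-k/(48ab)}<n^{-2}.$$

We can therefore fix $Y$ such that $|Y_v|\ge k/(12a)$ for all $v\in W$.

**Step 4: the code.** Let $\kappa=\lfloor k/(12a)-\log n\rfloor-1$, and suppose first that $\kappa\ge1$. Choose a uniformly random linear map $c:\mathbb F_2^\kappa\to\mathbb F_2^Y$. The probability that $c(x)$ vanishes on $Y_v$ for some $x\ne0$ and some $v$ is at most $n2^{\kappa-k/(12a)}\le1/2$. Fix $c$ for which this does not happen. Then the restriction of $c(x)$ to any $Y_v$ determines $x$.

Consider the $2^\kappa$ regimes

$$S_x=(W\setminus Y)\cup\operatorname{supp}c(x).$$

If $v\in S_x$, the tree paths from $v$ to $Y_v$ have length at most $a$ and free inner vertices. So $Y_v\subseteq B_{L-1}(v,S_x)$, and the view of $v$ determines $x$. The family is $L$-decodable, and $\log\mu_L(G)\ge\kappa$.

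This inequality is trivial if $\kappa<1$. Adding $3\log\mu_L(G)\ge3\log(n+1)\ge\log n+2$ gives $\log\mu_L(G)\ge k/(48a)$, which exceeds the required bound. ∎

*Proof of Corollary 2.* If $L<1/\delta$, Theorems 2 and 3 give $\log\mu_L(n)=o(n^{1-\delta})$. For $a=\lfloor1/\delta\rfloor$ and $L=2a-1$, we have $1/(a+1)<\delta$, so the lower bound in Theorem 3 exceeds $n^{1-\delta}$ for large $n$. ∎

### A.4 Proof for Theorem 4

By Proposition 1, it suffices to estimate $\min_Hs_1(H)$ and $\min_Hs_2(H)$. Throughout, $n$ is large.

**Two layers, lower bound.** Cliques and independent sets are $1$-short, and we count them by the standard argument (cf. Székely, 1984). Let $t=\lfloor\frac14\log n\rfloor$ and $R=4^t\le\sqrt n$. By Ramsey's theorem, every $R$ vertices contain a clique or independent set of size $t$. Double counting gives

$$s_1(H)\ge\binom nt\Big/\binom Rt\ge(n/R)^t\ge n^{t/2}.$$

**Two layers, upper bound.** Take $H(n,1/2)$ and $g=\lceil24\ln n\rceil$. Any $3g$ vertices contain $g^2$ triples, no two of which share a pair. To see this, identify three groups of $g$ vertices with $\mathbb Z_g$ and take the triples $(y,z,y+z)$.

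A triple $u<v<w$ has the edges $u\to v\to w$ but not $u\to w$ with probability $1/8$. A $1$-short set contains no such triple. The expected number of $1$-short sets of size $3g$ is thus at most $n^{3g}(7/8)^{g^2}<1$. Subsets of $1$-short sets are $1$-short. So for some $H$, all of them have fewer than $3g$ vertices, and $s_1(H)\le(n+1)^{3g}$.

**Three layers, lower bound.** Let $t=\lfloor\sqrt{\log n}\rfloor-1$ and $m=2^t$. An independent set of size $m$ gives $2^m$ short regimes, so assume there is none.

A *hub tree* of height $0$ is a single vertex. A hub tree of height $s$ consists of a vertex $h$, a left hub tree of height $s-1$ contained in $\mathrm{pa}(h)$, and a right one contained in $\mathrm{ch}(h)$.

We show by induction that every set $X$ of at least $(2m)^s$ vertices contains a hub tree of height $s$. Put $y=(2m)^{s-1}$. The vertices with fewer than $y$ parents in $X$ can be properly colored with $y$ colors, greedily in topological order. There are therefore fewer than $ym$ of them. The same holds for children. Some vertex thus has at least $y$ parents and $y$ children in $X$, and we apply induction to these two disjoint sets.

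Since $(2m)^t=2^{t(t+1)}\le n$, there is a hub tree with $m$ leaves. Let $S$ consist of its inner vertices and any subset of its leaves. Any two vertices of $S$ are joined, from left to right, by a directed path of length at most two through their lowest common ancestor in the tree. Acyclicity excludes a path in the other direction. So $S$ is $2$-short, and $s_2(H)\ge2^{2^t}$.

**Three layers, upper bound.** The idea is that a large $2$-short set forces a small dense subgraph, which a sparse random graph does not have. Put

$$x=24\sqrt{\log n},\qquad p=2^{-x},\qquad K=\lceil4\log n/x\rceil,\qquad J=16K.$$

Take $m$ as in (1) and $q$ as in Lemma 3. With probability tending to one, $H=H(n,p)$ has three properties:

1. It is $m$-joined.
2. Every set of $z$ vertices spans at most $z(pz+2\ln n)$ edges.
3. Every set of $z$ vertices, $1\le z\le p^{-1/2}$, spans fewer than $Kz$ edges.

For property 2, the edge count $E$ of a fixed set satisfies $\mathbb E[e^E]\le e^{pz^2}$. By Markov's inequality, that set fails with probability at most $n^{-2z}$. For property 3, a fixed set fails with probability at most

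$$\big(ezp/(2K)\big)^{Kz}\le p^{Kz/2}\le n^{-2z}.$$

In both cases we sum over $z$ and the at most $n^z$ sets of each size. Fix such an $H$.

Let $b=8q$ and $s=2^Jb$. Suppose a $2$-short set has at least $s$ vertices. Its first $s$ vertices form a $2$-short set $S$, because a directed path stays between its endpoints in the topological order. By property 2, $H[S]$ has at most $sd$ edges, where

$$d=ps+2\ln n=O(2^J\log^2n).$$

*There are few heavy vertices.* Put $\theta=b^2/(100sd)$, and call a vertex *heavy* if its degree in $H[S]$ is at least $\theta$. Since $J\le\frac83\sqrt{\log n}+16$ and $b\ge2^x$, we have $\theta\ge1$. The number $h$ of heavy vertices satisfies

$$2h\le\frac{4sd}{\theta}=400\cdot4^Jd^2=O(2^{4J}\log^4n)\le2^{12\sqrt{\log n}}=p^{-1/2}.\tag{2}$$

At most $sd\le b^2/100$ pairs in $S$ are joined by an edge. The number of directed two-edge paths in $H[S]$ whose middle vertex is not heavy is at most

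$$\sum_{\deg w<\theta}\frac{(\deg w)^2}{4}\le\frac{\theta sd}{2}\le\frac{b^2}{100}.$$

*Heavy vertices are needed at every scale.* Halve the ordered set $S$ repeatedly, for $J$ levels. Consider one split of an interval into an earlier half $Y$ and a later half $X$, both of size $\ell\ge b$.

By Lemma 3, fewer than $m$ vertices $v\in X$ have $|Y\setminus A(v,S)|>q$. Hence at least $(\ell-m)(\ell-q)\ge\frac{49}{64}\ell^2$ pairs $(u,v)\in Y\times X$ have $u\in A(v,S)$. Each such pair is joined by a path of length at most two in $S$. After discarding the at most $b^2/50$ pairs counted above, more than $\ell^2/2$ pairs have a path $u\to w\to v$ with $w$ heavy.

The vertex $w$ lies in $Y\cup X$. Thus $u$ or $v$ has a heavy neighbor in the opposite half. Each vertex belongs to $\ell$ pairs, so at least $\ell/2$ vertices have such a neighbor. This is a quarter of the interval.

*This gives a small dense subgraph.* Two vertices lie in opposite halves of at most one split. Summing over all splits, the vertices of $S$ have on average at least $J/4$ heavy neighbors. In particular $h\ge1$.

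Take the $h$ vertices of $S$ with the most heavy neighbors, together with all heavy vertices. This set has at most $2h$ vertices. It spans at least $hJ/8=2hK$ edges, since each edge is counted at most twice. By (2), this contradicts property 3.

Every $2$-short set therefore has fewer than $s$ vertices, where

$$\log s\le x+J+O(\log\log n)\le\tfrac{80}{3}\sqrt{\log n}+O(\log\log n).$$

Finally, $s_2(H)\le(n+1)^s$, so $\log\log s_2(H)\le27\sqrt{\log n}$ for large $n$. ∎
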